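# Active Learning With Nearly Uniform Feature Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In active learning with feature noise, the learner picks a point and is told the label of a randomly displaced copy of it. Ramdas, Póczos, Singh and Wasserman found the minimax rates for locating a one-dimensional threshold when the displacement is uniform and the regression function is antisymmetric around the threshold. We ask whether it matters that the noise density is exactly flat.

We replace antisymmetry by monotonicity, keep Tsybakov's margin condition with exponent $k$, and find the minimax rates, up to logarithms, for a family of symmetric noise densities that includes the uniform and its small smooth perturbations. The active rate is $n^{-1/(4k-2)}$ throughout the family. The passive rate is $n^{-1/(4k-1)}$ for uniform noise, but in general it depends on the first odd derivative of the density that is nonzero at the edge of its support. In particular, for $k\ge 7/2$, bending the uniform density by an arbitrarily small amount removes the whole polynomial advantage of active learning.

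## 1 Introduction

An active learner uses the labels it has seen to decide where to ask next. For a threshold on the line, this usually means asking ever closer to the threshold, which improves on the rate of passive sampling [CN08]. The picture changes when the learner cannot control the feature exactly, as when a delivered dose differs from the prescribed one. This is the Berkson errors-in-variables model: the learner requests $W$, and the label is generated at $X=W+U$.

Active learning in this model was introduced in [RPSW14], for $U$ uniform on $[-\sigma,\sigma]$. That paper assumes that the regression function is antisymmetric within $\sigma$ of the threshold, its condition (M), so that noise does not move the threshold. It leaves the removal of (M) open, and conjectures that other symmetric noise laws behave similarly.

Without (M) one has to deconvolve, and the Fourier transform of uniform noise has zeros. Passive density deconvolution with such zeros is studied in [GJ03, HM07, BG21, GK21]. The closest results, in [BG21, GK21], treat zeros lying on arithmetic progressions. For the uniform law and its convolution powers, [GK21] obtain minimax rates in terms of the decay of the transform, the multiplicity of its zeros, and the smoothness and tails of the target. The noise laws considered here all have the same decay and only simple zeros. Their passive rates nevertheless differ, because their zeros deviate slightly from a progression. To our knowledge this effect is new. It is distinct from the Diophantine effects of [JR04], which arise from placing the problem on a circle.

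Active sampling is known to give no gain in rate for blurred step functions, where both rates are parametric [BM08], and under some margin conditions without feature noise [KYZ22]. Here the function class stays fixed, and a small change in the noise decides whether there is a gain.

### 1.1 Setup

**Threshold Classification.** Features lie in $\mathbb R$, labels lie in $\{+,-\}$, and $m(x)=\mathbb P(Y=+\mid X=x)$. The target is the point $t$ at which $m$ crosses $1/2$.

**Berkson Error Model.** The noise has a known density $f$. A query at $w$ returns a fresh label, which is $+$ with probability $F(w)=(m\star f)(w)$. We keep the noise width fixed and use it as the unit of length. Write $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$ and $\varphi=\hat f$. We assume:

**(N).** $f$ is even, supported on $[-1,1]$ and $C^\infty$ on that closed interval, $f(1)>0$, and all real zeros of $\varphi$ are simple.

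The last requirement holds whenever $\int_0^1|f'|<f(1)$ (Appendix A). The **edge order** $r$ is the least odd integer with $f^{(r)}(1)\neq0$, and $r=\infty$ if there is none. Examples are:

- the uniform density, with $r=\infty$;
- $f\propto e^{-u^2/2}$, and $f\propto 1-\epsilon u^2$ for $0<\epsilon<1/2$, with $r=1$;
- $f\propto1+\epsilon(1-u^2)^2$ for $0<\epsilon<1$, with $r=3$.

**Sampling Strategies.** An *active* strategy chooses each of its $n$ queries using the earlier labels. A *passive* strategy chooses all $n$ queries before seeing any label, from any joint distribution it likes. Both may query anywhere on $\mathbb R$. Proposition 2 explains why this freedom is needed.

**Function Class.** For $k\ge1$, let $\mathcal M(c,C,k)$ consist of the nondecreasing $m:\mathbb R\to[0,1]$ that satisfy, for some $t\in[-1,1]$,

**(T).** $c|x-t|^{k-1}\le \operatorname{sgn}(x-t)\,(m(x)-1/2)\le C|x-t|^{k-1}$ for $0<|x-t|\le1$.

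No antisymmetry, smoothness or tail condition is imposed.

**Minimax Risk.** We write $\mathcal R_n^A$ and $\mathcal R_n^P$ for $\inf\sup_{m\in\mathcal M(c,C,k)}\mathbb E|\hat t-t|$, the infimum being over active and passive strategies respectively. The parameters $c,C,k$ are known.

**Notation.** The symbols $\preceq,\succeq,\asymp$ hide constants depending on $f,c,C,k$. The symbols $\lessapprox,\gtrapprox,\approx$ also hide a fixed power of the logarithm of the large parameter in use.

## 2 Main Result and Comparisons

**Theorem 1.** *Let $f$ satisfy (N) with edge order $r$, and let $k\ge1$. Suppose $c$ is small enough and $C/c$ is large enough, depending on $f$ and $k$. Then*
$$\mathcal R_n^A\approx n^{-\frac1{4k-2}},\qquad \mathcal R_n^P\approx n^{-\frac1{4k-1-\delta}},\qquad 
\delta=\begin{cases}0& k\le r+1,\\ \tfrac23(k-r-1)& r+1\le k\le r+\tfrac52,\\ 1& k\ge r+\tfrac52.\end{cases}$$

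**Uniform Noise.** Here $\delta=0$. The active and passive rates without feature noise are $n^{-1/(2k-2)}$ and $n^{-1/(2k-1)}$ [CN08], so uniform noise replaces $k$ by $2k$. Under (M) and at fixed noise width, both rates in [RPSW14] are $n^{-1/2}$ up to logarithms. For monotone functions the two exponents differ for every $k$. At $k=1$ the rates are $n^{-1/2}$ and $n^{-1/3}$.

**Nearly Uniform Noise.** Active learning improves the exponent exactly when $k<r+5/2$. Take $k=4$ and $f\propto1-\epsilon u^2$. At $\epsilon=0$ the active rate is $n^{-1/14}$ and the passive rate is $n^{-1/15}$. For every fixed $\epsilon\in(0,1/2)$, both are $n^{-1/14}$.

**Bounded Queries and Assumption (M).** In [RPSW14] queries are confined to a bounded interval. For $k>1$, dropping (M) then makes the threshold unidentifiable, even among monotone functions.

**Proposition 2.** *In the setting of Theorem 1 with $k>1$, any strategy that queries only in $[-R,R]$, $R\ge1$, has worst-case risk $\succeq R^{-1/(k-1)}$, whatever the value of $n$.*

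An optimal active learner must therefore query at distance $\gtrapprox n^{(k-1)/(4k-2)}$ from the threshold. Its queries spread out as its budget grows.

### 2.1 Illustration of Noise Convolution

The following heuristic explains the exponents and is not used in the proofs.

To move the threshold by $a$, add to $m$ a tooth of mean zero, width $a$ and height $a^{k-1}$. Uniform noise erases a comb of such teeth with period 2. Since a monotone $m$ has total variation at most 1, the comb must fade out within $L\asymp a^{-(k-1)}$ periods. Fading leaves a trace in $F$ of height $a^k/L=a^{2k-1}$, on a fraction $a$ of each period. An active learner can aim at the trace, while a passive learner hits it with probability $a$.

When $r<\infty$, the comb that the noise erases is no longer periodic, and its teeth disperse. After $L$ periods they are $D^2$ times wider and $D$ times lower, where $D^2\asymp\min\{1+La^r,1/a\}$. The variation budget now gives $LD\asymp a^{-(k-1)}$. The trace has the same height $a^k/(LD)=a^{2k-1}$, but it covers a fraction $aD^2$ of each period. Once that fraction is of order one, aiming no longer helps.

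### 2.2 Paper Roadmap

Theorem 1 follows from the next two statements, proved in Sections 3 and 4.

**Theorem 3 (Lower Bounds).** *Under the assumptions of Theorem 1, $\mathcal R^A_n\gtrapprox n^{-1/(4k-2)}$ and $\mathcal R_n^P\gtrapprox n^{-1/(4k-1-\delta)}$.*

**Theorem 4 (Upper Bounds).** *Under (N), for all $0<c\le C$ and $k\ge1$, the passive algorithm WIDECOMB has worst-case risk $\lessapprox n^{-1/(4k-1-\delta)}$. The active algorithm ACTCOMB has worst-case risk $\lessapprox n^{-1/(4k-2)}$.*

Both proofs use one construction. Appendix A shows that for large $\omega>0$,
$$\varphi(\omega)=\frac{\rho(\omega)}{\omega}\sin\Theta(\omega)=\frac{\rho\, e^{i\Theta}}{2i\omega}(1-z),\qquad \Theta=\omega+\theta(\omega),\quad z=e^{-2i\Theta}.\tag{1}$$
The real functions $\rho,\theta$ have asymptotic expansions in $1/\omega$ that can be differentiated termwise. Moreover $\rho\to2f(1)$, and $\theta\sim\beta\omega^{-r}$ with $\beta\ne0$. If $r=\infty$, then $\theta$ and its derivatives decay faster than every power.

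An *amplitude* is a smooth function $b$ supported in $[1/2,2]$. It may depend on our parameters, provided each derivative is bounded uniformly in them. For a function $M$ on $[N/2,2N]$, put
$$[M]_b(x)=\int b(\xi)M(N\xi)e^{iN\xi x}d\xi .$$
Then
$$[M]_b'=N[M]_{i\xi b},\qquad [M]_b\star f=[\varphi M]_b,\qquad [\overline M]_b(x)=\overline{[M]_{\bar b}(-x)}.$$
A factor $e^{\pm i\omega}$ in $M$ shifts $x$ by $\pm1$. Factors $\xi^{\pm1}$, $\rho(N\xi)^{\pm1}$ and $e^{\pm i\theta(N\xi)}$ can be absorbed into the amplitude.

**Proposition 5 (Fading Combs).** *Let $N$ be a large power of two and let $1\le H\le N^{3k}$. Put*
$$D=\min\big\{N^{1/2},\,\max\{1,(H/N^r)^{1/3}\}\big\},\qquad L=\lceil H/D\rceil .$$
*Let $\Lambda=1$ if $H\le N^{r+3/2}$, and $\Lambda=\log^2N$ otherwise. There are smooth functions $\kappa,G$ on $[N/2,2N]$ with $(1-z)G=1-\kappa$ such that, for every amplitude $b$:*

- *(a) $\|[\kappa]_b\|_\infty\preceq\Lambda/H$;*
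- *(b) $\sup_x\int_x^{x+1}|[\kappa]_b|^2\preceq\Lambda^2/(NL^2)$;*
- *(c) $\|[G]_b\|_1\preceq\Lambda H/N$;*
- *(d) $\int(1+x^2/L^2)|[G]_b(x)|^2dx\preceq\Lambda^2L/N$;*
- *(e) $|[G]_b(x)-[1]_b(x)|\preceq1/N$ for $|x|\le3/2$.*

*The constants depend only on $f$, $k$ and the bounds on $b$.*

The proof is in Appendices B and C. Note that $D=1$ when $r=\infty$, and that $H\approx N^{k-1}$ gives $D^2\approx N^\delta$.

## 3 Lower Bounds

We use the two-point bound [T09, Theorem 2.2]. If two models have thresholds $2a$ apart, and the KL divergence between their data distributions is at most 1, then every estimator has risk at least $a/(4e)$ under one of them. The next lemma turns a perturbation of small total variation into such a pair.

**Lemma 6.** *Let $c_1=3^{k-1}c\le1/24$ and $0<a\le1/2$. Let $g$ be even and Lipschitz, with*
$$g(0)=c_1a^{k-1},\qquad g'\ge0\text{ on }[0,2a],\qquad \int_0^{3/2}|g'|\le A\,g(0),\qquad \int_0^\infty|g'|\le\frac1{16}.$$
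*If $C\ge(3+2A)c_1$, there are $m_\pm\in\mathcal M(c,C,k)$ with values in $[1/4,3/4]$, thresholds $\mp a$, and $m_+-m_-=2g$.*

*Proof.* Let $h$ be the odd function with
$$h(x)=c_1a^{k-1}+c_1\operatorname{sgn}(x-a)\min\{|x-a|,1\}^{k-1}\qquad(x\ge0).$$
Put $m_\pm(x)=\frac12+h(x)+\int_0^x|g'|\pm g(x)$. Both functions are nondecreasing, and $m_+(x)=1-m_-(-x)$. So it suffices to examine
$$m_-(x)-\tfrac12=\big(h(x)-g(0)\big)+\int_0^x(|g'|-g').$$
Each of the two terms is at most $1/8$ in absolute value, and is either zero or has the sign of $x-a$.

Let $0<|x-a|\le1$. For $x\ge0$, the first term has absolute value $c_1|x-a|^{k-1}$. For $x<0$, its absolute value is at most $3c_1|x-a|^{k-1}$ and at least $c_1\max\{a,|x|-a\}^{k-1}\ge c|x-a|^{k-1}$. The second term vanishes on $[0,2a]$. Elsewhere $|x-a|\ge a$, so its absolute value is at most $2Ag(0)\le2Ac_1|x-a|^{k-1}$. This proves (T). ∎

The pair stays in the class after translation by any $s\in[-1/2,1/2]$. For any strategy, the chain rule and the bound $KL(\mathrm{Ber}(p),\mathrm{Ber}(q))\le (p-q)^2/(q(1-q))$ give, for the translated pair,
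$$KL\preceq\sum_{i=1}^n\mathbb E\big[(g\star f)(W_i-s)^2\big].\tag{2}$$

**Proof of Proposition 2.** By (1), $\varphi$ has positive zeros $\omega',\omega''$ with $\omega''>2\omega'$. Let $g_0(x)=2\cos\omega'x-\cos\omega''x$ for $|x|\le R+1$, extended continuously by a constant. Then $g_0(0)=1$, $g_0''(0)>0$ and $\|g_0'\|_1\preceq R$. Also $g_0\star f=0$ on $[-R,R]$.

Lemma 6 applies to $g=c_1a^{k-1}g_0$ with $a=a_0R^{-1/(k-1)}$, for a small constant $a_0$. The two resulting models generate the same data. ∎

**Proof of Theorem 3.** Fix a real amplitude $b_0$ with $\int b_0=1$ and $\int\xi^2b_0=-1$. The Schwartz function $\Gamma(y)=\int b_0(\xi)\cos(\xi y)d\xi$ has $\Gamma(0)=\Gamma''(0)=1$. Apply Proposition 5 with $H=\max\{1,N^{k-1}/\log^3N\}$, and set
$$g_0=\operatorname{Re}\,[G+\overline G-1]_{b_0}.$$
The multiplier is real, so $g_0$ is even. By (e),
$$N^{-p}g_0^{(p)}(x)=\Gamma^{(p)}(Nx)+O(1/N)\qquad(|x|\le3/2,\ p=0,1,2).$$
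Hence $g_0(0)\to1$ and $\int_0^{3/2}|g_0'|=O(1)$. Also $g_0''>0$, and so $g_0'\geq 0$, on $[0,2a]$, where $a=a_0/N$ for a small constant $a_0$. By (c), $\|g_0'\|_1=O(\Lambda H)=O(N^{k-1})$; here we use that $\Lambda=H=1$ when $k=1$. None of these constants depends on $c$ or $C$. So for $c$ small and $C/c$ large, Lemma 6 applies to $g=c_1a^{k-1}g_0/g_0(0)$.

Since $1-z=-z(1-\bar z)$, we have $(1-z)(G+\overline G-1)=z\bar\kappa-\kappa$. By (1),
$$\varphi\,(G+\overline G-1)=\frac{\rho}{2i\omega}\big(e^{-i\Theta}\bar\kappa-e^{i\Theta}\kappa\big).$$
Parts (a) and (b) now give
$$\|g\star f\|_\infty^2\lessapprox \frac{N^{-2(k-1)}}{N^2H^2}\approx N^{-(4k-2)},\qquad
\sup_x\int_x^{x+1}(g\star f)^2\lessapprox\frac{N^{-2(k-1)}}{N^3L^2}\approx N^{-(4k-1-\delta)}.$$

For an active strategy, (2) yields $KL\lessapprox nN^{-(4k-2)}$. For a passive strategy, the law of $W_i$ does not depend on $s$. Averaging (2) over $s\in[-1/2,1/2]$ then shows that some translate has $KL\lessapprox nN^{-(4k-1-\delta)}$.

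We can thus make $KL\le1$ with $N\approx n^{1/(4k-2)}$ and $N\approx n^{1/(4k-1-\delta)}$ respectively. In each case the risk is $\succeq1/N$. ∎

## 4 Upper Bounds

Both algorithms run bisection on a smoothed version of $m$, which they estimate by a linear functional of $F$. For uniform noise, our functional is a tapered form of the telescoping inversions in [GJ03, BG21, GK21].

Let $N_*$ be a large power of two. Fix an even Schwartz probability density $\psi$ with $\hat\psi$ supported in $[-1,1]$. Put $\psi_*(x)=N_*\psi(N_*x)$ and $\bar m=m\star\psi_*$. The function $\bar m$ is nondecreasing.

Let $a=A_0/N_*$ and $Z\sim\psi$. For all $x\ne t$ we have $|m(x)-1/2|\le C'|x-t|^{k-1}$, where $C'=\max\{C,1/2\}$. Therefore
$$\bar m(t+a)-\tfrac12\ \ge\ a^{k-1}\Big(2^{1-k}c\,\mathbb P(|Z|\le A_0/2)-C'\,\mathbb E\big[(|Z|/A_0)^{k-1};|Z|>A_0\big]\Big),$$
and symmetrically at $t-a$. Fixing a large $A_0$, we obtain $\gamma\asymp N_*^{-(k-1)}$ such that
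$$\bar m\ge\tfrac12+3\gamma\ \text{ on }[t+a,\infty),\qquad \bar m\le\tfrac12-3\gamma\ \text{ on }(-\infty,t-a].\tag{3}$$

**Lemma 7.** *There are a real Schwartz function $q$ and a positive probability density $p$, neither depending on $m$, such that*
$$\|q\star F-\bar m\|_\infty\le\gamma,\qquad\|q\|_1^2\lessapprox N_*^{2k},\qquad \sup_{|x|\le1}\int\frac{q(x-w)^2}{p(w)}dw\lessapprox N_*^{2k+1-\delta}.$$

*Proof.* Let $H=N_*^{k-1}\log^4N_*$, and let $N_0$ be the least power of two with $N_0\ge N_*^{1/3}$. Take a smooth even cutoff $\chi$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Summing over powers of two,
$$\psi_*=\psi_0+\sum_{N_0<N\le N_*}\psi_N,\qquad \hat\psi_0(\omega)=\hat\psi(\omega/N_*)\chi(\omega/N_0),\qquad\psi_N=\frac N\pi\operatorname{Re}[1]_{b_N},$$
where $b_N(\xi)=\hat\psi(N\xi/N_*)(\chi(\xi)-\chi(2\xi))$ for $\xi>0$. We invert each piece up to the derivative of a small function.

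*High frequencies.* For $N_0<N\le N_*$ we have $H\le N^{3k}$, so Proposition 5 applies. Call its parameters $D_N,L_N$, and define
$$q_N=\frac N\pi\operatorname{Re}\big[2i\omega\rho^{-1}e^{-i\Theta}G\big]_{b_N},\qquad K_N=\frac1\pi\operatorname{Re}[\kappa]_{b_N/(i\xi)}.$$
By (1), $q_N\star f=\psi_N-K_N'$. Parts (a), (c) and (d) give
$$\|K_N\|_\infty\preceq\frac{\log^2N_*}H,\qquad\|q_N\|_1\lessapprox NH,\qquad V_N:=L_N\!\int\Big(1+\frac{x^2}{L_N^2}\Big)q_N^2\lessapprox \frac{N^3H^2}{D_N^2}.$$
Since $D_N^2/N$ is nonincreasing in $N$, the last bound is largest at $N=N_*$. Thus $V_N\lessapprox N_*^{2k+1-\delta}$.

*Low frequencies.* Let $d(\omega)$ be the distance from $\omega$ to the real zeros of $\varphi$. By (1) and (N), these zeros are uniformly separated and avoid the origin, $d$ is bounded, and $|\varphi(\omega)|\succeq d(\omega)/(1+|\omega|)$. Put
$$\kappa_0=\chi(Hd),\qquad \hat q_0=\hat\psi_0(1-\kappa_0)/\varphi,\qquad \hat K_0=\hat\psi_0\kappa_0/(i\omega),\qquad L_0=H.$$
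Again $q_0\star f=\psi_0-K_0'$, and $\|K_0\|_\infty\le\|\hat K_0\|_1\preceq(\log N_*)/H$.

The function $\hat q_0$ is supported where $|\omega|\le2N_0$ and $d\ge1/H$. There $|\hat q_0|\preceq N_0/d$ and $|\hat q_0'|\preceq N_0^2/d^2$. Plancherel's theorem gives $\int q_0^2\preceq N_0^3H$ and $\int x^2q_0^2\preceq N_0^5H^3$. Defining $V_0$ like $V_N$ and using Cauchy–Schwarz,
$$\|q_0\|_1^2\preceq V_0\preceq N_0^5H^2\lessapprox N_*^{2k}.$$

*Summation.* Let $q$ be the sum of these $J\preceq\log N_*$ pieces. The bound on $\|q\|_1$ follows. Since $m$ has total variation at most 1, integration by parts gives $\|K_N'\star m\|_\infty\le\|K_N\|_\infty$. Hence $\|q\star F-\bar m\|_\infty\preceq(\log^3N_*)/H=o(\gamma)$.

Finally, let $p$ be the equal mixture of the $J$ centered Cauchy densities with scales $L_N$. For $|x|\le1$, Cauchy–Schwarz gives $\int q(x-w)^2/p(w)\,dw\preceq J^2\sum V_N$. ∎

Given estimates $\hat m(x)$, *bisection* means the following. Start with $[-1,1]$. At the midpoint $x$, keep the left half if $\hat m(x)>1/2$ and the right half otherwise. After $\log_2N_*$ steps, return the midpoint.

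A *median of means* [NY83] is the median of the averages of $\lceil16\log N_*\rceil$ equal groups of independent observations. Suppose the observations have second moment at most $V$ and the groups have size at least $4V/\gamma^2$. By Chebyshev's and Hoeffding's inequalities, the median is then within $\gamma$ of the expectation, except with probability at most $N_*^{-2}$.

**Algorithm WIDECOMB.**
1. Draw all queries $W_i$ independently from $p$.
2. Let $\hat m(x)$ be the median of means of $q(x-W_i)\mathbf 1\{Y_i=+\}/p(W_i)$.
3. Run bisection.

**Algorithm ACTCOMB.** Run bisection with the budget split equally among its steps. At the midpoint $x$:
1. Draw $Z_i$ independently from the density $|q|/\|q\|_1$, and query at $x-Z_i$.
2. Let $\hat m(x)$ be the median of means of $\|q\|_1\operatorname{sgn}(q(Z_i))\mathbf 1\{Y_i=+\}$.

**Proof of Theorem 4.** In both algorithms the observations have expectation $(q\star F)(x)$, and Lemma 7 bounds their second moments. Since $\gamma^{-2}\asymp N_*^{2k-2}$, the groups are large enough with a budget $\lessapprox N_*^{4k-1-\delta}$ for WIDECOMB and $\lessapprox N_*^{4k-2}$ for ACTCOMB.

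For WIDECOMB, take a union bound over the fewer than $N_*$ possible midpoints. For ACTCOMB, take it over the steps, conditioning on the past. With probability at least $1-1/N_*$, every estimate used is within $2\gamma$ of $\bar m(x)$.

On this event, (3) shows that each retained interval $[x_-,x_+]$ satisfies $x_--a\le t\le x_++a$. So $|\hat t-t|\le a+1/N_*$. The loss never exceeds 2, hence the risk is $\preceq1/N_*$. Take the largest $N_*$ that the budget allows. ∎

## 5 Conclusion

Monotonicity can replace antisymmetry in threshold learning with feature noise, provided the learner may query far from the threshold. Within the family (N), the active exponent does not depend on the noise. The passive exponent does, through the way the zeros of $\varphi$ approach an arithmetic progression. Uniform noise is among the most favorable cases for the comparison: whenever the edge order is finite, the polynomial gain of active learning disappears for large enough $k$.

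We have not determined the logarithmic factors, and the noise law is fixed throughout. Rates that are uniform as the noise width or the bending $\epsilon$ tends to zero remain open.

## A Justifying Claims About the Noise

**Equation (1).** Take a smooth real $\zeta$ with $\zeta(u)+\zeta(-u)=1$ and $\zeta=1$ near $u=1$. Put
$$S(\omega)=-2i\omega\int_0^2(f\zeta)(1-v)\,e^{i\omega v}dv .$$
Since $f$ is even, $\varphi(\omega)=\operatorname{Re}(ie^{-i\omega}S(\omega))/\omega$. The integrand vanishes near $v=2$, so repeated integration by parts gives
$$S(\omega)\sim2\sum_{p\ge0}f^{(p)}(1)(-i/\omega)^p.$$
The same argument with powers of $v$ inserted justifies termwise differentiation. The real part of $S$ tends to $2f(1)$, and the expansion of its imaginary part starts at order $\omega^{-r}$. Writing $S=\rho e^{-i\theta}$ gives (1) and the stated properties.

**Simple zeros.** Let $J(\omega)=\omega\varphi(\omega)/2=f(1)\sin\omega-\int_0^1f'(u)\sin(\omega u)du$. Then
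$$J'+iJ=f(1)e^{i\omega}-\int_0^1f'(u)(u\cos\omega u+i\sin\omega u)du .$$
This never vanishes for real $\omega$ if $\int_0^1|f'|<f(1)$.

## B Dispersing Combs, Justifying Proposition 5

For $j\ge0$, let $P_j=[z^j]_b$ and $D_j^2=1+jN^{-r}$. If $r=\infty$, we consider only $j\le2L$. With $y=N(x-2j)$,
$$P_j(x)=\int b(\xi)e^{i(y\xi-2j\theta(N\xi))}d\xi .$$
Every derivative of $2j\theta(N\xi)$ is $\preceq D_j^2$. Five integrations by parts therefore give, for a large constant $C_1$,
$$|P_j(x)|\preceq|y|^{-5}\quad\text{when }|y|\ge C_1D_j^2.\tag{4}$$

Van der Corput's lemma [S93, Chapter VIII] bounds $|\int be^{i\Psi}|$ by a constant times $\lambda^{-1/2}\|b'\|_1$ when $|\Psi''|\ge\lambda$ on $[1/2,2]$. For finite $r$, our phase has $|\Psi''|\asymp jN^{-r}$. Together with the trivial bound $|P_j|\preceq 1$, this gives $|P_j|\preceq D_j^{-1}$ for every $r$. Combining with (4),
$$|P_j|\preceq D_j^{-1}\Phi_j,\qquad\Phi_j(x)=\big(1+N|x-2j|/D_j^2\big)^{-4},\qquad\int\Phi_j\asymp D_j^2/N.\tag{5}$$
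For $|x|\le3/2$ and $j\ge1$ we have $|y|\ge Nj/2$, so (4) also gives
$$\sum_{j\ge1}|P_j(x)|\preceq N^{-5}\qquad(|x|\le3/2).\tag{6}$$

**Case 1: $H\le N^{r+3/2}$.** Take
$$\kappa=\frac1L\sum_{j=L+1}^{2L}z^j,\qquad G=\frac1L\sum_{j=L+1}^{2L}(1+z+\dots+z^{j-1})=\sum_{j<2L}w_jz^j .$$
Then $(1-z)G=1-\kappa$, $w_0=1$ and $0\le w_j\le1$.

In this case $D^2\asymp1+LN^{-r}$. So $D_j\preceq D\le\sqrt N$ for $j\le2L$, and $D_j\asymp D$ for $L<j\le2L$. In particular $\sum_{j\le2L}\Phi_j\preceq1$. By (5),
$$|[\kappa]_b|\preceq\frac1{LD}\sum_{L<j\le2L}\Phi_j,\qquad |[G]_b|\preceq\sum_{j<2L}D_j^{-1}\Phi_j,\qquad|[G]_b|^2\preceq\sum_{j<2L}D_j^{-2}\Phi_j.$$
The first sum is bounded and has integral $\preceq D^2/N$ over every unit interval. As $LD\asymp H$, this proves (a) and (b). Integrating the second bound proves (c). Integrating the third against $1+x^2/L^2$ proves (d). Finally, (6) proves (e).

**Case 2: $H>N^{r+3/2}$.** Now $r$ is finite, $D=\sqrt N$ and $L\ge N^{r+1}$. The dispersed teeth overlap, and we need cancellation between them. We obtain it by duality from the following inequality, proved in Appendix C. Write $e(x)=e^{2\pi ix}$ and $Q=(\mathbb R/\mathbb Z)\times[0,1]$.

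**Lemma 8.** *Let $N$ be large and let $\phi\in C^2[N/16,2N]$ be real, with $|\phi''|\asymp1/N$. For any complex numbers $d_l$ indexed by the integers in $[N/8,N]$,*
$$\sum_l|d_l|\ \preceq\ \sqrt N\log^2N\iint_Q\Big|\sum_ld_l\,e(ly+\phi(l)s)\Big|\,dy\,ds .$$

Let $\omega_l=\Theta^{-1}(\pi l)$ be the zeros of $\varphi$, and let $u(x)=\sum_{N/8\le l\le N}d_le^{i\omega_lx}$. We pass to a sum in two variables, a standard device (see, e.g., [FGM21]). Put
$$L_1=N^{r+1},\qquad\phi(\ell)=\frac{L_1}{2\pi}\big(\Theta^{-1}(\pi\ell)-\pi\ell\big).$$
Then $|\phi|\preceq N$ and $|\phi''|\asymp L_1|\theta''|\asymp1/N$. If $U(y,s)$ denotes the sum in Lemma 8, then $u(x)=U(x/2,x/L_1)$. Splitting $[0,L_1]$ into intervals of length 2 gives
$$\Big|\iint_Q|U|-\frac1{L_1}\int_0^{L_1}|u|\Big|\le\frac2{L_1}\iint_Q|\partial_sU|\preceq\frac{N}{L_1}\|d\|_2\le\frac{\|d\|_1}N .$$
This error can be absorbed into the left side of Lemma 8. Translating $u$ changes only the phases of the $d_l$, so the resulting inequality holds on every interval of length $L_1$. Packing such intervals into $[L,2L]$ yields
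$$|u(0)|\le\|d\|_1\preceq\frac{\Lambda\sqrt N}L\int_L^{2L}|u| .$$

Extend the functional $u\mapsto u(0)$ to $L^1[L,2L]$ by the Hahn–Banach theorem, and conjugate its representing function. We obtain $K$ supported in $[L,2L]$ with
$$\|K\|_\infty\preceq\Lambda\sqrt N/L,\qquad\hat K(\omega_l)=1\quad(N/8\le l\le N).$$
Take $\kappa=\hat K$ and $G=(1-\kappa)/(1-z)$, which is smooth on $[N/2,2N]$.

*Parts (a) and (b).* We have $[\kappa]_b=K\star P_0$ and $\|P_0\|_1\preceq1/N$. Hence $\|[\kappa]_b\|_\infty\preceq\Lambda/(L\sqrt N)$, which gives both.

*Parts (c) and (d).* The cells $I_l=\{\omega:|\Theta(\omega)-\pi l|\le\pi/2\}$ with $N/8\le l\le N$ cover $[N/2,2N]$. On $I_l$,
$$G(\omega)=-\frac{\omega-\omega_l}{1-z(\omega)}\int_0^1\kappa'\big(\omega_l+s(\omega-\omega_l)\big)ds .$$
The fraction and its derivative are uniformly bounded. Minkowski's inequality on each cell gives
$$\int_{N/2}^{2N}|G|^2\preceq\|\kappa'\|_2^2\preceq\Lambda^2NL,\qquad\int_{N/2}^{2N}|G'|^2\preceq\|\kappa'\|_2^2+\|\kappa''\|_2^2\preceq\Lambda^2NL^3 .$$
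The Fourier transform of $[G]_b$ is $2\pi N^{-1}b(\omega/N)G(\omega)$, so Plancherel's theorem gives (d). Cauchy–Schwarz then gives $\|[G]_b\|_1\preceq\Lambda L/\sqrt N$, which is (c).

*Part (e).* Write $G=(1-\kappa)\sum_{j<J}z^j+z^JG$. Since $\Theta'>0$, the Riemann–Lebesgue lemma gives $[z^JG]_b(x)\to0$ as $J\to\infty$. Thus
$$[G]_b-P_0=\sum_{j\ge1}P_j-\sum_{j\ge0}K\star P_j .$$
For $|x|\le3/2$, the first sum is bounded by (6). The second evaluates $P_j$ only at points below $-1$, so (4) bounds it by $O(\|K\|_1N^{-5})=O(1/N)$. ∎

## C Justifying Lemma 8

We use wave packets and the $L^4$ method of Fefferman and Córdoba [F73, C77]. The norm below is related to the wave envelope norms of [GWZ20]. The final truncation adapts a classical argument from the theory of $\Lambda(p)$ sets, which goes back to [R60].

**Wave packets.** Write $Ed(y,s)=\sum_l d_l\,e(ly+\phi(l)s)$, so that $E$ is an isometry from $\ell^2$ into $L^2(Q)$. Let $B=\lceil\sqrt N\rceil$. Take a real $\eta\in C_c^\infty(-1,1)$ with $\sum_{p\in\mathbb Z}\eta(x-p)^2=1$.

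Let $T=(p,j)$ range over the pairs for which $j\in\mathbb Z/2B\mathbb Z$ and $[(p-1)B,(p+1)B]$ meets $[N/8,N]$. Define
$$e_T(l)=(2B)^{-1/2}\,\eta(l/B-p)\,e(-jl/2B).$$
Discrete Fourier inversion gives $\sum_j\langle d,e_{p,j}\rangle e_{p,j}=\eta(\cdot/B-p)^2d$. So $d=\sum_T\langle d,e_T\rangle e_T$ for $d$ supported in $[N/8,N]$.

Write $\|\cdot\|$ for the distance to the nearest integer, and put
$$y_T(s)=\frac j{2B}-\phi'(pB)s,\qquad\Delta_T(y,s)=1+B\|y-y_T(s)\| .$$
On the support of $e_T$, the difference between $\phi$ and its tangent at $pB$ has first and second derivatives $O(B^{-1})$ and $O(B^{-2})$. Two summations by parts give
$$|Ee_T|\preceq B^{1/2}(1+|s|)^2\Delta_T^{-2}.\tag{7}$$
The *tube* of $T$ is $\tau_T=\{(y,s)\in Q:\|y-y_T(s)\|\le1/(4B)\}$. For each $p$, the $2B$ tubes tile $Q$.

Let $|T-T'|$ be the larger of $|p-p'|$ and the cyclic distance between $j$ and $j'$. For coefficients $a=(a_T)$, define a norm by
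$$\|a\|_*^2=\max_{T_0,\ R\in\{1,2,\dots\}}\ \frac BR\sum_{|T-T_0|\le R}|a_T|^2 .$$

**Step 1: two estimates for $v=\sum_T a_TEe_T$.** We claim that
$$\iint_{\tau_T}|v|^2\preceq\frac{\log N}B\|a\|_*^2\quad\text{for all }T,\qquad\iint_Q|v|^4\preceq\log N\,\|a\|_*^2\,\|a\|_2^2.\tag{8}$$

Let $d\nu=(1+|s|)^{-2}dy\,ds$ on $(\mathbb R/\mathbb Z)\times\mathbb R$. We first show
$$\int\Delta_T^{-2}\Delta_{T'}^{-2}d\nu\preceq\frac1{B(1+|T-T'|)}.\tag{9}$$
The integral in $y$ is $\preceq B^{-1}h(s)$, where $h(s)=(1+B\|y_T(s)-y_{T'}(s)\|)^{-2}$. Put $P=1+|p-p'|$. The two centers have relative speed $\asymp|p-p'|/B\preceq1$, so $h$ has integral $\preceq1/P$ over every unit interval. This proves (9) if the cyclic distance $J$ between $j$ and $j'$ is at most $P$. If $J>P$, then $h\preceq J^{-2}$ for $|s|$ below a small multiple of $J/P$. The remaining $s$ contribute $\preceq P^{-1}\cdot P/J$ to the weighted integral of $h$. So (9) holds in this case too.

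Let $S=B\sum_T|a_T|^2\Delta_T^{-2}$. Summing (9) over the $O(\log N)$ dyadic ranges of $|T-T'|$ gives
$$\int\Delta_T^{-2}S\,d\nu\preceq\frac{\log N}B\|a\|_*^2,\qquad\text{and hence}\qquad\int S^2d\nu\preceq\log N\,\|a\|_*^2\|a\|_2^2.\tag{10}$$
Write $v=\sum_pv_p$, grouping terms by $p$. Since $\sum_j\Delta_{p,j}^{-2}\preceq1$, Cauchy–Schwarz and (7) give $\sum_p|v_p|^2\preceq(1+|s|)^4S$.

For the first claim in (8), use the Fejér weight $\mathcal F(y)=(\sin\pi By/(B\sin\pi y))^2$, centered at $y_T(s)$. It is $\succeq1$ on $\tau_T$, is $\preceq\Delta_T^{-2}$ everywhere, and has degree less than $B$. For each $s$, the functions $v_p$ and $v_{p'}$ are therefore orthogonal with respect to this weight when $|p-p'|>3$. So $\iint_{\tau_T}|v|^2\preceq\iint_Q\Delta_T^{-2}S$, and (10) applies.

For the second claim, take a Schwartz function $\mu(s)\ge0$ with $\mu\ge1$ on $[0,1]$ and $\hat\mu$ compactly supported. The integral $\iint v_{p_1}v_{p_2}\overline{v_{p_3}v_{p_4}}\,\mu$ vanishes unless the four blocks contain frequencies with
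$$l_1+l_2=l_3+l_4,\qquad|\phi(l_1)+\phi(l_2)-\phi(l_3)-\phi(l_4)|\preceq1 .$$
The last expression is $\asymp|l_1-l_3||l_1-l_4|/N$. Hence $(p_3,p_4)$ is within $O(1)$ of $(p_1,p_2)$ or of $(p_2,p_1)$. It follows that
$$\iint|v|^4\mu\preceq\iint\Big(\sum_p|v_p|^2\Big)^2\mu\preceq\int S^2d\nu,$$
and (10) completes the proof of (8).

**Step 2: a dual estimate.** Suppose $w\in L^2(Q)$ satisfies $\iint_{\tau_T}|w|^{4/3}\le\varepsilon^{4/3}/B$ for all $T$. Put $a'_T=\langle w,Ee_T\rangle_{L^2(Q)}$. We claim that
$$\|a'\|_*\preceq\varepsilon\log^{1/4}N.\tag{11}$$

Write $M=\|a'\|_*$, and let $T_0,R$ attain the maximum defining it. Put $\zeta=\sum_{|T-T_0|\le R}a_T'Ee_T$, so that $\langle w,\zeta\rangle=M^2R/B$. For these $T$ we have $|\Delta_T-\Delta_{T_0}|\le C_2R$ on $Q$, for a constant $C_2$.

The set $\Omega=\{\Delta_{T_0}\le2C_2R\}\subset Q$ is covered by $O(R)$ tubes. By Hölder's inequality and (8),
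$$\iint_\Omega|w\zeta|\preceq\varepsilon(R/B)^{3/4}\cdot M(R/B)^{1/4}\log^{1/4}N .$$
Outside $\Omega$, (7) and Cauchy–Schwarz over the $O(R^2)$ terms give $|\zeta|\preceq MR^{3/2}\Delta_{T_0}^{-2}$. Each tube carries $\iint|w|\preceq\varepsilon/B$. Summing over the tubes parallel to $\tau_{T_0}$ gives $\iint_{Q\setminus\Omega}|w\zeta|\preceq\varepsilon MR^{1/2}/B$. Thus $M^2R/B\preceq\varepsilon M(R/B)\log^{1/4}N$, which is (11).

**Step 3: truncation.** Let $d$ be as in Lemma 8, and put
$$\alpha_T=\langle d,e_T\rangle,\qquad Z=\max_{\|a\|_*\le1}|\langle\alpha,a\rangle|<\infty .$$
Take a maximizing $a$. Let $v=\sum_T a_TEe_T$ and $w=v\,\mathbf 1\{|v|>\lambda\}$.

Since $|w|^{4/3}\le\lambda^{-2/3}|v|^2$, (8) shows that Step 2 applies with $\varepsilon\preceq\lambda^{-1/2}\log^{3/4}N$. If $\lambda$ is a large constant times $\log^2N$, then (11) gives $\|a'\|_*\le1/2$. Now
$$\langle\alpha,a\rangle=\langle Ed,v\rangle=\langle Ed,v-w\rangle+\langle\alpha,a'\rangle .$$
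Hence $Z\le\lambda\|Ed\|_{L^1(Q)}+Z/2$, that is, $Z\preceq\log^2N\,\|Ed\|_{L^1(Q)}$.

Finally, choose numbers $c_l$ with $|c_l|\le1$ and $\sum_l d_l\bar c_l=\|d\|_1$, and set $\tilde a_T=\langle (c_l),e_T\rangle$. For each $p$ we have $\sum_j|\tilde a_{p,j}|^2\le2B$. A ball of radius $R$ meets at most $3R$ values of $p$, so $\|\tilde a\|_*^2\le6B^2$. Therefore
$$\|d\|_1=\langle\alpha,\tilde a\rangle\le\sqrt6\,BZ\preceq\sqrt N\log^2N\,\|Ed\|_{L^1(Q)}.\qquad∎$$
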